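# Sustained oscillations and suppression of phase separation in a tumor growth model with hyperbolic relaxation of the chemical potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-time behavior of a viscous Cahn–Hilliard tumor growth model with an inertial term $\alpha\partial_{tt}\mu$, for constant proliferation, fixed total mass and no treatment. The viscous Cahn–Hilliard equation is covered as well. As $\alpha\searrow0$, solutions are known to converge to those of the unrelaxed model on bounded time intervals. We show that large times are governed by a different system.

For smooth potentials with quartic leading part, all solutions approach a compact set that is independent of $\alpha\in(0,1]$. For small $\alpha$, every limit set is close to a set of critical points of an averaged free energy. An explicit index, when nonzero, decides whether the convergence near a nondegenerate stable steady state is uniform in time.

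We then take the classical quartic potential, a small viscosity, and a mixed state $m_*$ with $3m_*^2+\chi^2<1$, where $\chi$ is the chemotactic sensitivity. In every smooth bounded domain and for all sufficiently small $\alpha>0$, there is an asymptotically stable, spatially homogeneous periodic orbit whose amplitude does not vanish with $\alpha$. Sufficiently small perturbations of the mixed state, in any direction outside a subspace of codimension two, converge to this orbit and stay almost homogeneous forever. Thus an arbitrarily small inertia suppresses spinodal decomposition. For the Cahn–Hilliard equation, we also prove this for the logarithmic potential in an explicit parameter range.

## 1. Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded, connected, smooth domain. For $\alpha\in[0,1]$, we consider in $\Omega\times(0,\infty)$ the system

$$\alpha\partial_{tt}\mu+\partial_t\varphi-\Delta\mu=P(\sigma+\chi(1-\varphi)-\mu),\tag{1.1}$$

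$$\tau\partial_t\varphi-\Delta\varphi+F'(\varphi)=\mu+\chi\sigma,\tag{1.2}$$

$$\partial_t\sigma-\Delta\sigma=-\chi\Delta\varphi-P(\sigma+\chi(1-\varphi)-\mu),\tag{1.3}$$

with homogeneous Neumann conditions and initial values $\mu^0,\mu^1,\varphi^0,\sigma^0$ for $\mu,\partial_t\mu,\varphi,\sigma$. The first two initial values are dropped if $\alpha=0$.

Here $\varphi$ is the tumor phase field, $\mu$ the chemical potential and $\sigma$ the nutrient. The constants $\tau$, $P$ and $\chi$ measure viscosity, proliferation and chemotaxis. This is the relaxed version, due to Colli, Rocca and Sprekels [5–7], of the model in [14]. We have set the controls to zero, so the system describes an untreated tumor, or a tumor after the end of a therapy. Taking $P=\chi=0$ and deleting $\sigma$ gives the relaxed viscous Cahn–Hilliard equation of Colli and Sprekels [8, 9]. We call this *case* (CH).

The spatial mean $\mathfrak m$ of $\alpha\partial_t\mu+\varphi+\sigma$ is conserved, and we fix it throughout. The free energy is

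$$E=\int_\Omega\Big(\tfrac12|\nabla\varphi|^2+F(\varphi)+\tfrac12\sigma^2+\chi\sigma(1-\varphi)\Big),$$

and the standard potentials are

$$F_{\rm reg}(s)=\tfrac14(1-s^2)^2,\qquad F_{\log}(s)=(1+s)\ln(1+s)+(1-s)\ln(1-s)-k_1s^2,\quad k_1>1.$$

We turn to earlier work. For $\alpha=0$, the energy $E$ is a Lyapunov functional, and such a structure underlies the long-time results for parabolic tumor models in [3, 4, 11]. For the Cahn–Hilliard equation, most small perturbations of an unstable mixed state develop spatial patterns [13, 16]; this is spinodal decomposition. If an inertial term is imposed on $\varphi$, a Lyapunov functional survives and the long-time dynamics is robust [12].

For inertia in $\mu$, the papers [5, 8] establish well-posedness and convergence as $\alpha\searrow0$. Optimal control is treated in [6, 9], and [7] passes to the limit in the control problem. All of these results concern a fixed time interval. As noted in [8], the basic energy estimate contains a term of the wrong sign, and we know of no earlier bound that is uniform in time.

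It is natural to ask whether the relaxed model still approximates the unrelaxed one over long times, and what replaces it if not. Our answers are as follows, for smooth potentials with quartic leading part.

* Solutions are bounded and precompact uniformly in time and in $\alpha$ (Theorem 2.2).
* For small $\alpha$, all limit sets are close to critical sets of an averaged free energy (Theorem 3.2). The unrelaxed model is only an invariant subsystem of the corresponding gradient flow.
* Near a nondegenerate stable steady state, the convergence is uniform in time if an explicit index is positive. The state is unstable for all small $\alpha>0$ if the index is negative (Theorem 4.1).
* Under the conditions (B1)–(B4) of Section 5, small $\alpha>0$ produces a stable homogeneous limit cycle that replaces spinodal decomposition (Theorems 5.1 and 5.2). For example, in case (CH) with $F_{\rm reg}$ and $\tau<5/4$, these conditions hold in every domain and on the whole spinodal interval $3\mathfrak m^2<1$ (Corollary 5.3).

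The mechanism is visible in case (CH), where homogeneous solutions satisfy the van der Pol type equation

$$\alpha\tau\varphi''+\alpha F''(\varphi)\varphi'+\varphi-\mathfrak m=0.$$

Its growth rate $-F''(\mathfrak m)/(2\tau)$ does not vanish with $\alpha$. Once the oscillation has saturated, the time average of $F''(\varphi)$ is positive. This damps spatial patterns, much as vibration stabilizes Kapitza's pendulum.

We use classical averaging [2] and the filtering method of Schochet [17]. The closest work in method is that of Kostianko, Titi and Zelik [15], who obtain a gradient system and convergence of attractors for Ginzburg–Landau equations with large dispersion. The additional difficulty here is that waves are damped only indirectly, at a rate that degenerates at high frequencies.

Section 2 contains the uniform estimates. Section 3 introduces the averaged system, Section 4 treats steady states, and Section 5 treats the periodic regime. The letters $c,C$ denote positive constants that are independent of $\alpha$, of time and of the mode index. We write $\simeq$ for two-sided bounds with such constants.

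## 2. General setting and uniform bounds for the states

We make the following assumptions.

**(A1)** $\tau>0$, $P>0$ and $\chi\ge0$; or $\tau>0$ and we are in case (CH).

**(A2)** $F(s)=s^4/4+F_2(s)$, where $F_2\in C^\infty(\mathbb R)$ and $F_2''$, $F_2'''$ are bounded.

Put $H=L^2(\Omega)$, $V=H^1(\Omega)$ and $W=\{u\in H^2(\Omega):\partial_{\bf n}u=0\}$, and let $H_0\subset H$ consist of the functions with zero mean. Let $A=-\Delta$ with domain $W$. Its eigenvalues are $0=\lambda_0<\lambda_1\le\cdots$, with orthonormal eigenfunctions $e_j$. Define

$$\Lambda=I+A,\quad B=A+P,\quad K=B-P^2B^{-1},\quad M=\operatorname{diag}(\tau,B^{-1}),\quad Jv=(v,PB^{-1}v).$$

The corresponding eigenvalues satisfy $B_j\simeq\Lambda_j$, $K_0=0$, and $K_j\simeq\Lambda_j$ for $j\ge1$. The component along $e_j$ is called *mode* $j$. We denote by $\Pi_n$ the projection onto the modes $j\le n$, and put $\Pi_n^\perp=I-\Pi_n$.

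Set $X=(\varphi-\mathfrak m,\sigma)$ and $E'=(A\varphi+F'(\varphi)-\chi\sigma,\ \sigma+\chi(1-\varphi))$. Applying $B^{-1}$ to (1.3), and adding $P$ times the result to (1.1), turns the system into

$$M\partial_tX+E'=J\mu,\qquad \alpha\partial_{tt}\mu+J^*\partial_tX+K\mu=0.\tag{2.1}$$

In case (CH) this holds with $X=\varphi-\mathfrak m$, $M=\tau$, $J=I$ and $K=B=A$. All proofs below then apply with the $\sigma$-component deleted.

For $\alpha>0$, introduce

$$\varepsilon=\sqrt\alpha,\qquad v=\varepsilon\mu,\qquad r=\alpha\partial_t\mu+J^*X,\qquad U=(X,v,r).$$

Note that $r$ has zero mean. We use the norms

$$|U|^2=(MX,X)_H+\|v\|_H^2+(K^{-1}r,r)_H,\qquad |U|_s=|\Lambda^sU|,$$

also for individual components. Then (2.1) reads

$$U'=\varepsilon^{-1}SU-\nabla E(U),\qquad SU=(M^{-1}Jv,\ r-J^*X,\ -Kv).\tag{2.2}$$

Here $S$ is skew-symmetric for $|\cdot|$, and $\nabla E=(M^{-1}E',0,0)$ is the gradient of $E$ for the same norm. The phase space is

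$$\mathcal X=(W\times V)\times V\times H_0,\qquad \|U\|\simeq|X|_1+|(v,r)|_{1/2}.$$

Each mode is the sum of its part in $\ker S=\{v=0,\ r=J^*X\}$ and a *wave plane*. On the wave plane, the orbits of $R(\theta)=e^{\theta S}$ are

$$X=(1,\tau P)p,\quad v=\tau p',\quad r=-\tau K_jp,\qquad p''+\omega_j^2p=0,\quad \omega_j^2=\lambda_j+P+\tau^{-1},\tag{2.3}$$

and $|U|^2=\tau^2(\omega_j^2p^2+p'^2)$. The wave part of a general element has $p=(J^*X-r)/(\tau\omega_j^2)$ and $p'=v/\tau$. These formulas show that $R$ is a bounded group on $\mathcal X$ with almost periodic orbits.

We write $\langle\cdot\rangle$ for the mean over $\theta\in\mathbb R$. By averaging the square of the norm, we choose $\|\cdot\|$ to be a Hilbert norm for which $R$ is unitary and the modes are orthogonal.

Finally, we write (2.2) as $U'=L_\alpha U+G(U)$, where

$$\mathsf H=\begin{pmatrix}A+1+2\chi^2&-\chi\\-\chi&1\end{pmatrix},\quad L_\alpha U=\varepsilon^{-1}SU-(M^{-1}\mathsf HX,0,0),\quad G(U)=(M^{-1}(\mathsf HX-E'),0,0).$$

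The first entry of $G$ is $\tau^{-1}\big((1+2\chi^2)(\varphi-\mathfrak m)-F'(\varphi)\big)$, and the second is constant. Hence $G:\mathcal X\to\mathcal X$ is smooth, with derivatives bounded on bounded sets. On mode $j$ we have $\mathsf HX\cdot X\simeq\Lambda_j|X|^2$.

**Lemma 2.1.** *Let $\alpha\in(0,1]$, $\delta=(1+\alpha\Lambda_j)^{-1}$ and $d=(\delta/\Lambda_j)^{1/2}$. For a solution of $U'=L_\alpha U$ in mode $j$, the quantities $y=|X|$ and $w=|(v,r)|$ satisfy*

$$w(t)\le Ce^{-c\delta t}\big(w(0)+d\,y(0)\big),$$

$$y(t)\le Ce^{-c\Lambda_jt}y(0)+Cd\,e^{-c\delta t}\big(w(0)+d\,y(0)\big).$$

*Proof.* Write $X=(x_1,x_2)$ and put $\Xi=-\tau x_1v-vr/(2K_j)$. Terms containing $r$ are omitted if $j=0$. The equations give $(y^2+w^2)'=-2\mathsf HX\cdot X\le-c\Lambda_jy^2$ and

$$\varepsilon\Xi'=-\frac{w^2}2+\varepsilon v(\mathsf HX)_1-\tau x_1(r-J^*X)+\frac{rJ^*X}{2K_j}\le-\frac{w^2}4+C\frac{\Lambda_j}{\delta}y^2.$$

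Here we used that the scalars $(\mathsf HX)_1$, $J^*X$ and $r$ are bounded by $C\Lambda_jy$, $Cy$ and $C\Lambda_j^{1/2}w$, respectively. For a small fixed $\eta>0$, the function $\Theta=y^2+w^2+\eta\delta\varepsilon\Xi$ is thus comparable to $y^2+w^2$ and satisfies $\Theta'\le-c\delta\Theta$. Therefore

$$y(t)+w(t)\le Ce^{-c\delta t}(y(0)+w(0)).\tag{2.4}$$

This settles $j=0$, where $d\simeq1$.

Let $j\ge1$. The matrix $N=M^{-1}\mathsf H$ is symmetric for $|\cdot|$, with spectrum in $[c\Lambda_j,C\Lambda_j]$, and

$$X(t)=e^{-tN}X(0)+\varepsilon^{-1}\int_0^te^{-(t-s)N}M^{-1}Jv(s)\,ds.$$

Suppose that $w(s)\le w_*e^{-c\delta s}$ with $c$ small. A direct estimate bounds the last term by $C(\varepsilon\Lambda_j)^{-1}w_*e^{-c\delta t}$. Substituting $v/\varepsilon=-r'/K_j$ and integrating by parts bounds it by $C\Lambda_j^{-1/2}w_*e^{-c\delta t}$. Taking the smaller bound, we get

$$y(t)\le e^{-c\Lambda_jt}y(0)+Cd\,w_*e^{-c\delta t}.\tag{2.5}$$

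By (2.4) and (2.5), the block of $e^{tL_\alpha}$ that maps $(v,r)$ to $X$ has norm at most $Cde^{-c\delta t}$. The adjoint of $L_\alpha$ for $|\cdot|$ is its conjugate by the reflection $v\mapsto-v$. Hence the block that maps $X$ to $(v,r)$ has the same norm. Together with (2.4), this proves the estimate for $w$. The estimate for $y$ then follows from (2.5). ∎

The lemma implies that

$$\|e^{tL_\alpha}\|\le C_0,\qquad e^{tL_\alpha}\to0\ \text{ strongly as }t\to\infty.\tag{2.6}$$

Elements $f=(f_X,0,0)$ decay better. With the integrable kernel $k(t)=t^{-7/8}(1+t)^{-1/4}$, we have

$$\|\Lambda^{1/4}e^{tL_\alpha}f\|\le Ck(t)\|f\|,\tag{2.7}$$

$$|e^{tL_\alpha}f|_{1/2}\le C(1+t)^{-9/8}|f|_{5/8},\tag{2.8}$$

$$|(e^{tL_\alpha}f)_X|_{s+7/8}\le Ck(t)|f|_s.\tag{2.9}$$

Indeed, the terms with $e^{-c\Lambda_jt}$ obey the usual parabolic bounds. The factors in front of $e^{-c\delta t}$ are bounded by multiples of $\delta^{1/2}\Lambda_j^{-3/4}$, $\delta^{1/2}\Lambda_j^{-5/8}$ and $\delta\Lambda_j^{-1/8}$, respectively. Since $\Lambda_j^{-1}\le2\delta$, each is at most $C\delta^{9/8}$, and $\delta^{9/8}e^{-c\delta t}\le C(1+t)^{-9/8}$.

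By a solution we mean a continuous $\mathcal X$-valued function with

$$U(t)=e^{tL_\alpha}U(0)+\int_0^te^{(t-s)L_\alpha}G(U(s))\,ds.\tag{2.10}$$

Solutions are unique and exist as long as they stay bounded. The solutions of [5, 8] satisfy (2.10) mode by mode, so the two notions agree.

**Theorem 2.2.** *Assume (A1) and (A2). For $\alpha\in(0,1]$, the system generates a global semiflow $\Phi_\alpha$ on $\mathcal X$. If $\mathcal D\subset\mathcal X$ is bounded, respectively compact, then $\bigcup_{\alpha\in(0,1],\,t\ge0}\Phi_\alpha(t)\mathcal D$ is bounded, respectively relatively compact. Moreover, there is a compact set $\mathcal K$, independent of $\alpha$, that contains every bounded complete trajectory and hence every omega-limit set.*

*Proof.* Put

$$D=1+\|\varphi\|_W^2+\|\varphi\nabla\varphi\|_H^2+\|\varphi\|_{L^4}^4.$$

We sum the modal energy identities with weights $\Lambda_j$. Using (A2), Young's inequality and interpolation, we find

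$$\tfrac12\tfrac{d}{dt}|U|_{1/2}^2=-(E',\Lambda X)\le-\|A\varphi\|_H^2-3\|\varphi\nabla\varphi\|_H^2-\tfrac12\|\varphi\|_{L^4}^4+C\|\varphi\|_V^2+C\le C-cD.\tag{2.11}$$

The Gagliardo–Nirenberg inequality gives $\|\varphi\|_{L^\infty}\le C\|\varphi\|_{L^4}^{2/5}\|\varphi\|_W^{3/5}\le CD^{2/5}$. Therefore

$$\|\varphi^3\|_V\le C\|\varphi\|_{L^\infty}D^{1/2}\le CD^{9/10},\qquad \|\varphi^3\|_W\le C\|\varphi\|_{L^\infty}^2\|\varphi\|_W\le CD^{13/10}.$$

Interpolation with weights $3/4$ and $1/4$ yields $\|\Lambda^{5/8}\varphi^3\|_H\le CD$. Since also $\|F_2'(\varphi)\|_W\le CD$, we obtain

$$|G(U)|_{5/8}\le CD.\tag{2.12}$$

Consider a solution on $[0,T]$, and choose a time $t$ at which $|U|_{1/2}^2$ is within $1$ of its supremum. Then (2.11) gives

$$\int_s^tD\le C(1+t-s)\quad\text{for all }s<t,$$

where $C$ does not depend on the solution. A dyadic decomposition shows that $\int_0^t(1+t-s)^{-9/8}D(s)\,ds\le C$. By (2.4), (2.8), (2.10) and (2.12),

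$$\sup_{[0,T]}|U|_{1/2}\le C(1+|U(0)|_{1/2}).$$

Thus $\varphi$ is bounded in $V$, and $|G(U)|_0$ is bounded. By (2.6) and (2.9), $\varphi$ is bounded in $H^{7/4}(\Omega)\subset L^\infty(\Omega)$. Then $|G(U)|_{1/2}$ is bounded, and a second use of (2.9) bounds $|X|_1$. This bounds $\|U\|$ in terms of $\|U(0)\|$, independently of $T$ and $\alpha$.

By (2.7), the integral in (2.10) is bounded in the domain of $\Lambda^{1/4}$, which is compactly embedded in $\mathcal X$. For data in a compact set, the first term in (2.10) has uniformly small high modes by (2.6). This proves relative compactness.

For a bounded complete trajectory, let the initial time tend to $-\infty$ in each mode. This gives $U(t)=\int_{-\infty}^te^{(t-s)L_\alpha}G(U(s))\,ds$. The preceding argument now applies without an initial term, and yields $\|\Lambda^{1/4}U\|\le C$ with $C$ independent of the trajectory. This inequality defines $\mathcal K$. ∎

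By (2.6) and Gronwall's lemma, $\Phi_\alpha(t)$ is Lipschitz continuous on bounded sets, uniformly in $\alpha$ and for bounded $t$.

## 3. The averaged system and convergence of the limit sets

Define the *averaged free energy* and its gradient flow by

$$\overline E(Z)=\langle E(R(\theta)Z)\rangle,\qquad Z'=-\nabla\overline E(Z)=L_0Z+\overline G(Z).\tag{3.1}$$

Here $\overline G(Z)=\langle R(-\theta)G(R(\theta)Z)\rangle$, and $L_0$ is the analogous average of the map $U\mapsto-(M^{-1}\mathsf HX,0,0)$. Both commute with $R$. Solutions are understood as in (2.10).

**Proposition 3.1.** *Assume (A1) and (A2). Then (3.1) generates a global semiflow $\Phi_0$ on $\mathcal X$, along which $\frac d{dt}\overline E=-|\nabla\overline E|^2$. For compact $\mathcal D\subset\mathcal X$ and $T<\infty$,*

$$\sup_{Z\in\mathcal D,\ 0\le t\le T}\|\Phi_\alpha(t)Z-R(t/\varepsilon)\Phi_0(t)Z\|\to0\quad\text{as }\alpha\searrow0.\tag{3.2}$$

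*The subspace $\ker S$ is invariant, and on it (3.1) is the system (1.1)–(1.3) with $\alpha=0$.*

*Proof.* On each mode, $R(-t/\varepsilon)e^{tL_\alpha}$ solves a linear ODE with rapidly oscillating periodic coefficients of mean $L_0$. It therefore converges to $e^{tL_0}$. By (2.6), the convergence holds uniformly on compact subsets of $[0,\infty)\times\mathcal X$. Letting $\alpha\searrow0$ in Lemma 2.1 gives $\|e^{tL_0}\|\le Ce^{-ct}$, and (2.7) holds for $\alpha=0$ too.

Let $Z(t)$ solve (3.1) on $[0,T]$. The elements $G(R(\theta)Z(s))$ lie in a compact set. Hence, uniformly in $t\le T$,

$$\begin{aligned}\int_0^te^{(t-s)L_\alpha}G(R(\tfrac s\varepsilon)Z(s))\,ds&=R(\tfrac t\varepsilon)\int_0^te^{(t-s)L_0}R(-\tfrac s\varepsilon)G(R(\tfrac s\varepsilon)Z(s))\,ds+o(1)\\&=R(\tfrac t\varepsilon)\int_0^te^{(t-s)L_0}\overline G(Z(s))\,ds+o(1).\end{aligned}$$

For the second equality, freeze the slow variable $s$ on a fine partition and use the existence of the mean.

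Now compare with (2.10) and apply Gronwall's lemma. This proves the convergence for one initial value. By Theorem 2.2, $Z$ is then bounded independently of $T$, so it is global. The uniform Lipschitz bound gives (3.2).

The map $\nabla\overline E$ is continuous from $\mathcal X$ into the space normed by $|\cdot|$. Thus $Z$ is $C^1$ in that space, and the chain rule gives the energy identity.

Finally, $\ker S$ is the fixed space of $R$, so it is invariant. On it, $\nabla\overline E$ is the orthogonal projection of $\nabla E$. For $Z=(X,0,J^*X)$, equation (3.1) therefore says that $Z'+\nabla E(Z)\perp\ker S$. By (2.3), this means that $Z'+\nabla E(Z)=(M^{-1}J\mu,0,-K\mu)$ for some $\mu$, which is (2.1) with $\alpha=0$. ∎

The same proof applies to the linear equation

$$Y'=\big(L_\alpha+G'(R(t/\varepsilon)Z)\big)Y\tag{3.3}$$

with a fixed $Z\in\mathcal X$. Its averaged equation is $Y'=(L_0+\overline G'(Z))Y$, and the convergence is uniform for $Z$ and $Y(0)$ in compact sets.

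We next describe the final behavior of all solutions. The use of Sard's theorem below follows a familiar argument for perturbed gradient flows; see [1].

**Theorem 3.2.** *Assume (A1) and (A2). For every $\eta>0$ there is some $\alpha_\eta>0$ such that, for $0<\alpha\le\alpha_\eta$, every omega-limit set of a solution lies within Hausdorff distance $\eta$ of a compact connected set of critical points of $\overline E$.*

*Proof.* We first show that the values of $\overline E$ at its critical points in $\mathcal K$ form a null set. Write $Z=p+q$ with $p=\Pi_nZ$. The equation $\Pi_n^\perp\nabla\overline E(Z)=0$ is equivalent to

$$q=\int_0^\infty e^{tL_0}\Pi_n^\perp\overline G(p+q)\,dt.$$

Since $L_0$ commutes with $R$, (2.7) shows that the right-hand side and its derivative are $O(\Lambda_n^{-1/4})$ on bounded sets. Fix an open ball centered at $0$ and containing $\mathcal K$, and take $n$ large. For each $p$ in this ball, the contraction principle gives a unique solution $q(p)$ in the ball, depending smoothly on $p$. The values in question are thus critical values of the $C^\infty$ function $p\mapsto\overline E(p+q(p))$ of finitely many variables, and Sard's theorem applies.

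Now let $\alpha_i\searrow0$, and let $U_i$ be solutions with omega-limit sets $\mathcal L_i\subset\mathcal K$. These sets are compact, connected and invariant. A subsequence converges in the Hausdorff metric to a compact connected set $\mathcal L$. It suffices to prove that $\mathcal L$ consists of critical points.

Suppose that $\overline E$ is not constant on $\mathcal L$. Choose $\min_{\mathcal L}\overline E<l<l'<\max_{\mathcal L}\overline E$ with $l$ outside the above null set. On the compact set $\mathcal K_l=\mathcal K\cap\{\overline E\le l\}$ we have $\overline E(\Phi_0(1)Z)<l$. For a fixed large $i$, (3.2) and the $R$-invariance of $\overline E$ give

$$\overline E(\Phi_{\alpha_i}(1)Z)<l,\qquad \max_{0\le t\le1}\overline E(\Phi_{\alpha_i}(t)Z)<l'$$

for $Z\in\mathcal K_l$, and hence for $Z$ in an open neighborhood $\mathcal O$ of $\mathcal K_l$.

By precompactness, for all large $t$ the inequality $\overline E(U_i(t))\le l$ implies $U_i(t)\in\mathcal O$. This inequality holds at arbitrarily large times, because $\min_{\mathcal L_i}\overline E<l$. By induction, $\overline E(U_i(t))<l'$ for all large $t$. This contradicts $\max_{\mathcal L_i}\overline E>l'$.

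So $\overline E$ is constant on $\mathcal L$. The invariance of $\mathcal L_i$ and (3.2) now give $\overline E(\Phi_0(1)Z)=\overline E(Z)$ for $Z\in\mathcal L$. Hence $\nabla\overline E(Z)=0$. ∎

Critical points in $\ker S$ are the usual steady states. The others describe persistent oscillations $R(t/\varepsilon)Z$, in which $\mu$ has size $\alpha^{-1/2}$.

## 4. Convergence on the whole time axis

A steady state of the unrelaxed system is an element $Z_*=(X_*,0,J^*X_*)\in\mathcal X$ at which $E'=J\mu_*$ for a constant $\mu_*$. We denote its phase field by $\varphi_*$. For $\alpha>0$, the same steady state is represented by $U_\alpha^*=Z_*+(0,\varepsilon\mu_*,0)$. Define

$$\gamma=\tau^2P^2-2\chi\tau P,\qquad Q(u)=\int_\Omega\big(|\nabla u|^2+(F''(\varphi_*)+\gamma)u^2\big),$$

$$\nu=\min\{Q(u):u\text{ is an eigenfunction of }A,\ \|u\|_H=1\}.$$

**Theorem 4.1.** *Assume (A1) and (A2).*

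*(i) Let $\nu>0$, and let $E''(Z_*)$ be positive on $\ker S\setminus\{0\}$, that is, on the nonzero mass-preserving variations. If $Z^0\in\ker S$, $\Phi_0(t)Z^0\to Z_*$ as $t\to\infty$, and $U_\alpha^0\to Z^0$, then*

$$\sup_{t\ge0}\|\Phi_\alpha(t)U_\alpha^0-\Phi_0(t)Z^0\|\to0\quad\text{as }\alpha\searrow0.$$

*(ii) Let $\nu<0$. Then there is some $\eta_0>0$ such that, for all small $\alpha>0$, some solutions starting arbitrarily close to $U_\alpha^*$ leave the ball of radius $\eta_0$ around it.*

The condition $U_\alpha^0\to Z^0\in\ker S$ holds, in particular, for $\alpha$-independent data $(\mu^0,\mu^1,\varphi^0,\sigma^0)\in V\times H_0\times W\times V$ of mass $\mathfrak m$.

*Proof.* By (2.3), the $X$-component of $R(\theta)Y$ is that of some $Y_0\in\ker S$ plus

$$(1,\tau P)\sum_\lambda(p_\lambda\cos\omega_\lambda\theta+q_\lambda\sin\omega_\lambda\theta).$$

The sum runs over the distinct eigenvalues, and $p_\lambda,q_\lambda\in\ker(A-\lambda)$. Therefore

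$$\overline E''(Z_*)[Y,Y]=E''(Z_*)[Y_0,Y_0]+\tfrac12\sum_\lambda\big(Q(p_\lambda)+Q(q_\lambda)\big).\tag{4.1}$$

Let $T_\alpha$ be the semigroup generated by $L_\alpha+G'(Z_*)$. It is the linearization at $U_\alpha^*$, since $G$ depends only on $\varphi$. Let $T_0$ be generated by $L_0+\overline G'(Z_*)$. It commutes with $R$.

By (2.7), $T_0(t)-e^{tL_0}$ is compact, so $T_0$ has negative essential growth bound. Hence its generator has only finitely many spectral values with nonnegative real part. These are eigenvalues of finite multiplicity, and $T_0$ decays exponentially on the complementary spectral subspace [10, Sect. V.3]. The generator is symmetric for $|\cdot|$, with quadratic form $-\overline E''(Z_*)$. So these eigenvalues are real and semisimple.

(i) The form (4.1) is positive, so $Z_*$ is exponentially stable for $\Phi_0$. Choose $T,\varrho$ such that, whenever $\|Z-Z_*\|\le\varrho$,

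$$\|\Phi_0(T)Z-Z_*\|\le\tfrac12\|Z-Z_*\|,\qquad \sup_{t\le T}\|\Phi_0(t)Z-Z_*\|\le C\|Z-Z_*\|.$$

Given $\eta<\varrho$, choose $t_0$ such that $\|\Phi_0(t)Z^0-Z_*\|\le\eta/2$ for $t\ge t_0$.

Along any sequence $\alpha_i\searrow0$, the solutions $U_i$ stay in one compact set by Theorem 2.2. For large $i$, the error in (3.2) on this set is at most $\eta/2$, and so is $\|U_i(t)-\Phi_0(t)Z^0\|$ on $[0,t_0]$. Since $R$ is unitary and fixes $Z_*$, induction gives $\|U_i(t_0+nT)-Z_*\|\le\eta$ for all $n$. Thus $\|U_i(t)-Z_*\|\le(C+1)\eta$ for $t\ge t_0$, which proves (i).

(ii) The wave planes belonging to one eigenvalue $\lambda$ span a finite-dimensional $T_0$-invariant space. By (4.1), the generator therefore has a largest eigenvalue $g>0$. Its spectral projection $\mathcal P$ commutes with $R$, and $\|T_0(t)(I-\mathcal P)\|\le Ce^{g't}$ for some $g'<g$.

We claim that, for each $T$,

$$\limsup_{\alpha\searrow0}\|T_\alpha(T)-R(T/\varepsilon)T_0(T)\|\le2C_0+2.\tag{4.2}$$

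Duhamel's formula, (2.7) and Gronwall's lemma give

$$\|(T_\alpha(T)-e^{TL_\alpha})\Pi_n^\perp\|\le C_T\big(\Lambda_{n'}^{-1/4}+\|\Pi_{n'}G'(Z_*)\Pi_n^\perp\|\big).$$

As $\Pi_{n'}G'(Z_*)$ has finite rank, the right-hand side is at most $1$ if first $n'$ and then $n$ are chosen large. Hence $\|T_\alpha(T)\Pi_n^\perp\|\le C_0+1$. By the averaging of (3.3), the same bound holds for $T_0$, and the difference in (4.2) tends to zero on the finite-dimensional range of $\Pi_n$. This proves the claim.

Fix $\eta>0$. The bound (4.2) is independent of $T$, and the nonlinear remainder is at most $C_T\|Y\|^2$. So we may take $T$ large, and then $\alpha,\eta_0$ small, to get

$$\|\Phi_\alpha(T)(U_\alpha^*+Y)-U_\alpha^*-e^{gT}R(T/\varepsilon)\mathcal PY\|\le\eta e^{gT}\|Y\|\quad\text{for }\|Y\|\le\eta_0.$$

If $\eta$ is small and $e^{gT}\ge4$, the time-$T$ map preserves the cone $\|Y\|\le2\|\mathcal PY\|$ and at least doubles $\|\mathcal PY\|$ on it, as long as $\|Y\|\le\eta_0$. Every nonzero perturbation in this cone therefore leaves the ball. ∎

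**Remark 4.2.** For a constant state $\varphi_*=m_*$ we have $\nu=F''(m_*)+\gamma$. This can be negative although the state is exponentially stable for $\alpha=0$. In case (CH), this happens whenever $-\lambda_1<F''(\mathfrak m)<0$.

## 5. Periodic solutions and suppression of phase separation

The homogeneous states form an invariant subspace $\mathcal X_0=\Pi_0\mathcal X$. We write $U^\perp=\Pi_0^\perp U$. In particular, $\|U^\perp\|$ controls the deviation of $\varphi$ from its spatial mean in $H^2(\Omega)$.

On $\mathcal X_0$ we use coordinates $(m,a,\vartheta)$, with $a\ge0$, defined by

$$\varphi=m+a\cos\vartheta,\qquad \sigma=\mathfrak m-m+\tau Pa\cos\vartheta,\qquad v=-\tau\omega_0a\sin\vartheta.$$

The group $R(\theta)$ shifts $\vartheta$ by $\omega_0\theta$, and $\overline E=|\Omega|\,\mathcal E(m,a)$ with

$$\mathcal E(m,a)=\langle F(m+a\cos\theta)\rangle+\tfrac12(\mathfrak m-m)^2+\chi(\mathfrak m-m)(1-m)+\tfrac\gamma4a^2.$$

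The averaged flow leaves $\vartheta$ fixed and reads

$$(\tau+P^{-1})m'=-\partial_m\mathcal E,\qquad \tau(1+\tau P)a'=-\partial_a\mathcal E.\tag{5.1}$$

In case (CH), $m\equiv\mathfrak m$ and $a$ is the only variable in (5.1).

We use the following conditions, which are verified in Corollary 5.3.

**(B1)** $\mathcal E$ has a critical point $(m_p,a_p)$ with $a_p>0$ and positive definite Hessian.

**(B2)** $\lambda_1+\langle F''(m_p+a_p\cos\theta)\rangle>\chi^2$. Moreover, $\lambda_j+\min_{|s-m_p|\le a_p}F''(s)>\chi^2$ for every $j\ge1$ with $2\omega_j/\omega_0\in\mathbb N$.

These resonant modes satisfy $\omega_j\ge\frac32\omega_0$, and hence

$$\lambda_j\ge\tfrac54(P+\tau^{-1}).\tag{5.2}$$

Let $\mathcal C\subset\mathcal X_0$ be the circle $\{(m,a)=(m_p,a_p)\}$. It consists of critical points of $\overline E$.

**Theorem 5.1.** *Assume (A1), (A2), (B1) and (B2). There are $\alpha_0,\varrho_1>0$ such that, for $0<\alpha\le\alpha_0$, the system has a homogeneous periodic orbit $\Gamma_\alpha$ of period $2\pi\varepsilon\omega_0^{-1}(1+O(\varepsilon))$, at Hausdorff distance $O(\varepsilon)$ from $\mathcal C$. Every solution with $\operatorname{dist}(U(0),\mathcal C)\le\varrho_1$ satisfies*

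$$\|U^\perp(t)\|\le C\|U^\perp(0)\|,\qquad \operatorname{dist}(U(t),\Gamma_\alpha)\le C\operatorname{dist}(U(0),\Gamma_\alpha)$$

*for all $t\ge0$, and $\operatorname{dist}(U(t),\Gamma_\alpha)\to0$ as $t\to\infty$.*

*Proof.* Put $y=\|U^\perp\|$. We work on the maximal interval $[0,t^*)$ on which $\operatorname{dist}(U,\mathcal C)<\varrho$, where $\varrho$ will be chosen small.

*Step 1: the mean.* The function $\Pi_0U$ solves the homogeneous equation with a forcing of size $O(y)$. With $\xi=(m,a)$, this gives

$$\xi'=h(\xi,\vartheta)+O(y),\qquad \vartheta'=\omega_0/\varepsilon+h_0(\xi,\vartheta)+O(y).$$

The functions $h,h_0$ are smooth and $2\pi$-periodic in $\vartheta$, and the mean $\bar h$ of $h$ is the vector field in (5.1). Introduce

$$\zeta=\xi-\frac\varepsilon{\omega_0}\int_0^\vartheta\big(h(\xi,\vartheta')-\bar h(\xi)\big)\,d\vartheta',\qquad s=\frac{\varepsilon\vartheta}{\omega_0}.$$

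Then $ds/dt=1+O(\varepsilon)$ and

$$d\zeta/ds=\bar h(\zeta)+\varepsilon h_1(\zeta,\vartheta,\varepsilon)+O(y),$$

where $h_1$ is periodic in $\vartheta$, and $h_1$ and $\partial_\zeta h_1$ are bounded.

By (B1), for small $\varepsilon$ the unforced equation contracts a fixed ball around $(m_p,a_p)$ at a uniform exponential rate, in the metric of (5.1). It also preserves a concentric ball of radius $C\varepsilon$. Its period map thus has a fixed point, which yields $\Gamma_\alpha$. Comparing the forced solution with the periodic one at equal values of $s$, we obtain

$$\operatorname{dist}(\Pi_0U(t),\Gamma_\alpha)\le Ce^{-ct}\operatorname{dist}(\Pi_0U(0),\Gamma_\alpha)+C\int_0^te^{-c(t-t')}y(t')\,dt'.\tag{5.3}$$

*Step 2: high modes.* Since $G(\Pi_0U)$ is homogeneous, (2.7) implies

$$\|\Pi_n^\perp U(t)\|\le\|e^{tL_\alpha}U^\perp(0)\|+C\Lambda_n^{-1/4}\int_0^tk(t-s)y(s)\,ds.\tag{5.4}$$

Fix $n$ so that the kernel in this inequality has integral at most $1/4$.

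*Step 3: the modes $1\le j\le n$.* Let $Z\in\mathcal C$. As $Z$ is homogeneous, $\overline E''(Z)$ does not couple different modes. For $Y\ne0$ in mode $j$, let $(x_1(\theta),x_2(\theta))$ be the $X$-component of $R(\theta)Y$. Then

$$\overline E''(Z)[Y,Y]=\Big\langle\big(\lambda_j-\chi^2+F''(m_p+a_p\cos(\vartheta+\omega_0\theta))\big)x_1^2+(x_2-\chi x_1)^2\Big\rangle.$$

The function $x_1^2$ contains only the frequencies $0$, $\omega_j$ and $2\omega_j$. If $2\omega_j/\omega_0\notin\mathbb N$, we may therefore replace $F''$ by its mean. Otherwise we bound $F''$ below by its minimum. In both cases (B2) shows that the form is positive.

Choose $T$ so that the averaged equation of (3.3) has a time-$T$ map of norm at most $1/4$ on these modes. By $R$-invariance, one $T$ serves all $Z\in\mathcal C$. The function $Y=(\Pi_n-\Pi_0)U$ satisfies

$$Y'=\big(L_\alpha+G'(\Pi_0U(t))\big)Y+O(y^2).$$

For $t_0<t^*$, let $Z\in\mathcal C$ be nearest to $U(t_0)$. By (3.2) and the Lipschitz bound,

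$$\sup_{0\le t\le T}\|U(t_0+t)-R(t/\varepsilon)Z\|\le C_T\varrho+o(1)\quad\text{as }\alpha\searrow0.$$

Comparison with (3.3) shows that, for small $\varrho$ and $\alpha$, the linear evolution over $[t_0,t_0+T]$ has norm at most $1/2$. Consequently,

$$\|Y(t)\|\le Ce^{-ct}y(0)+C\varrho\int_0^te^{-c(t-s)}y(s)\,ds.\tag{5.5}$$

These constants remain valid if $\varrho$ is decreased. So we may assume that this kernel also has integral at most $1/4$.

*Step 4: conclusion.* Adding (5.4) and (5.5) gives $y\le y_0+\tilde k*y$, where $\|\tilde k\|_{L^1}\le1/2$. By (2.6), $y_0(t)\le Cy(0)$ and $y_0(t)\to0$. Thus $y\le Cy(0)$, and (5.3) yields the stability estimate on $[0,t^*)$. For small $\varrho_1$ and $\alpha_0$, this forces $t^*=\infty$. Finally, $\limsup y\le\frac12\limsup y$, so $y\to0$. By (5.3), $U$ converges to $\Gamma_\alpha$. ∎

We now show that this orbit captures perturbations of the mixed state. Two further conditions are needed.

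**(B3)** $(m_*,0)$ is a critical point of $\mathcal E$ with $\beta:=-F''(m_*)-\gamma>0$. Every nearby point with $a>0$ converges to $(m_p,a_p)$ under (5.1).

**(B4)** The number $g=\dfrac{\beta}{2\tau(1+\tau P)}$ satisfies $\ \chi^2+P-F''(m_*)<\tau g+2\sqrt g$.

Let $Z_*$ and $U_\alpha^*$ denote the homogeneous steady state with $\varphi=m_*$. Let $\mathcal P_0$ be the orthogonal projection onto the wave plane of mode $0$.

**Theorem 5.2.** *Assume (A1), (A2) and (B1)–(B4). There are $\alpha_0,\eta_0,\kappa>0$ and rank-two projections $\mathcal P_\alpha=\mathcal P_0+O(\varepsilon)$ with the following property. If $0<\alpha\le\alpha_0$ and $Y\in\mathcal X$ satisfies*

$$0<\|Y\|\le\eta_0,\qquad \|\mathcal P_\alpha Y\|\ge\|Y\|^{1+\kappa},\tag{5.6}$$

*then $U(t)=\Phi_\alpha(t)(U_\alpha^*+Y)$ satisfies*

$$\sup_{t\ge0}\|U^\perp(t)\|\le C\|Y\|^\kappa,\qquad \lim_{t\to\infty}\operatorname{dist}(U(t),\Gamma_\alpha)=0.$$

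*Condition (5.6) holds for all sufficiently small nonzero multiples of any vector outside $\ker\mathcal P_\alpha$.*

There is no restriction on $\lambda_1$ beyond (B2). In particular, the theorem allows $\lambda_1<\chi^2-F''(m_*)$, where the unrelaxed model is linearly unstable to spatial patterns.

*Proof. Step 1: the homogeneous wave grows fastest.* The linearized semigroups $T_\alpha$ of Section 4 act mode by mode. By (2.3) and (4.1), the growth rate of $T_0$ on the $j$-th wave plane is

$$\frac{\beta-\lambda_j}{2\tau^2\omega_j^2}.$$

This equals $g$ for $j=0$ and is smaller for $j\ge1$.

For $Y\in\ker S$ in mode $j$ we have $x_1=r-Px_2/B_j$. Since $K_j+P^2/B_j=B_j$, the Cauchy–Schwarz inequality gives $|Y|^2\ge(\tau+B_j^{-1})x_1^2$. Moreover,

$$-\overline E''(Z_*)[Y,Y]\le\big(\chi^2+P-F''(m_*)-B_j\big)x_1^2.$$

By (B4), the bracket is smaller than $\tau g+2\sqrt g-B_j\le g(\tau+B_j^{-1})$. So the growth rates on $\ker S$ are also smaller than $g$.

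As in (5.4), $T_\alpha(t)\Pi_n^\perp$ is bounded uniformly in $t$ and $\alpha$ if $n$ is large. On each remaining mode, the generator is $\varepsilon^{-1}S+\mathsf D$ with a fixed matrix $\mathsf D$. Let $\overline{\mathsf D}$ be its average under $R$. Since $\mathsf D-\overline{\mathsf D}$ is a commutator with $S$, a conjugation by $I+O(\varepsilon)$ turns the generator into $\varepsilon^{-1}S+\overline{\mathsf D}+O(\varepsilon)$. Hence the growth bounds change only by $O(\varepsilon)$.

In mode $0$, the simple eigenvalues $\pm i\omega_0$ of $S$ give a conjugate pair of eigenvalues with real part $g_\alpha=g+O(\varepsilon)$. Let $\mathcal P_\alpha$ be the associated real spectral projection. For some $g'\in(g/2,g)$ and all small $\alpha$, we conclude that

$$\|T_\alpha(t)\mathcal P_\alpha Y\|\simeq e^{g_\alpha t}\|\mathcal P_\alpha Y\|,\qquad \|T_\alpha(t)(I-\mathcal P_\alpha)\|\le Ce^{g't}.\tag{5.7}$$

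We keep $g_\alpha$ in a compact subinterval of $(g',2g')$, and fix $\kappa>0$ with $1-(1+\kappa)g'/g_\alpha\ge\kappa$.

*Step 2: leaving the steady state.* Let $\eta\in(0,1)$ be small, and let $\eta_0$ be small depending on $\eta$. Put

$$b(t)=\|\mathcal P_\alpha Y\|e^{g_\alpha t}+\|Y\|e^{g't},$$

and define $t_1>0$ by $\|\mathcal P_\alpha Y\|e^{g_\alpha t_1}=\eta$. By (5.6), $\|Y\|e^{g't_1}\le\|Y\|^\kappa$. So $b\le2\eta$ on $[0,t_1]$.

Since $b(s)\le e^{-g'(t-s)}b(t)$ and $2g'>g_\alpha$, we have $\int_0^te^{g_\alpha(t-s)}b(s)^2\,ds\le Cb(t)^2$. Duhamel's formula and a continuity argument then give

$$\|U(t)-U_\alpha^*\|\le Cb(t),\qquad \|U(t)-U_\alpha^*-T_\alpha(t)Y\|\le Cb(t)^2\quad\text{on }[0,t_1].\tag{5.8}$$

The nonconstant part of the nonlinear remainder is $\Pi_0^\perp\big(G(U)-G(\Pi_0U)-G'(Z_*)U^\perp\big)$. Its norm is at most $Cb\|U^\perp\|$. As $\int_0^{t_1}b\le C$, (5.7) and Gronwall's lemma yield

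$$\|U^\perp(t)\|\le C\|Y\|e^{g't}\le C\|Y\|^\kappa\quad\text{on }[0,t_1].\tag{5.9}$$

*Step 3: reaching the periodic orbit.* Fix $\eta$ small, and then take $\alpha_0$ small. By (5.7) and (5.8), $\Pi_0U(t_1)$ belongs to the compact set

$$\mathcal B=\{Z\in\mathcal X_0:\|Z-Z_*\|\le C\eta,\ \|\mathcal P_0Z\|\ge c\eta\},$$

which is independent of $\alpha$ and $Y$. By (B1) and (B3), there is a time $T_1$ such that $\Phi_0(T_1)\mathcal B$ lies within distance $\varrho_1/2$ of $\mathcal C$.

On $[t_1,t_1+T_1]$, compare $U$ with the homogeneous solution that starts from $\Pi_0U(t_1)$. By (5.9) and the Lipschitz bound, their distance is at most $C\|Y\|^\kappa$. By (3.2), $\operatorname{dist}(U(t_1+T_1),\mathcal C)\le\varrho_1$ if $\alpha_0$ and $\eta_0$ are small. Theorem 5.1 completes the proof. ∎

It remains to verify the conditions for the standard potentials.

**Corollary 5.3.** *The conclusions of Theorems 5.1 and 5.2 hold in every smooth bounded domain in each of the following situations.*

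*(a) The tumor model with $F_{\rm reg}$, provided that the real root $m_*$ of $m^3+2\chi m=\chi+(1+\chi)\mathfrak m$ satisfies $3m_*^2+\chi^2<1$ and that $\tau\le\tau_0$. Here $\tau_0>0$ depends only on $\mathfrak m$, $\chi$ and $P$.*

*(b) Case (CH) with $F_{\rm reg}$, provided that $3\mathfrak m^2<1$ and $\tau<5/4$. Here $a_p^2=\frac43(1-3\mathfrak m^2)$.*

*(c) Case (CH) with $F_{\log}$, provided that $|\mathfrak m|<1$, $\tau(k_1-1)<5/8$ and*

$$\frac1{1-\mathfrak m^2}<k_1<\frac1{1-|\mathfrak m|}+\frac1{(1+\sqrt{|\mathfrak m|})^2}.$$

*In (b), the condition on $\tau$ can be weakened to $\tau(1-3\mathfrak m^2)<8$ if $2\sqrt{1+\tau\lambda_j}\notin\mathbb N$ for all $j\ge1$.*

*Proof.* (a) Put $q=\chi+(1+\chi)\mathfrak m$. Then

$$\partial_m\mathcal E=m\big(m^2+\tfrac32a^2+2\chi\big)-q,\qquad \partial_a\mathcal E=\tfrac a2\big(3m^2-1+\gamma+\tfrac34a^2\big).$$

For small $\tau$ we have $\beta=1-3m_*^2-\gamma>0$. These expressions are symmetric under $(m,q)\mapsto(-m,-q)$, so we may assume $q\ge0$.

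The only critical point with $a=0$ is $(m_*,0)$. Those with $a>0$ are characterized by

$$0\le m\le m_*,\qquad \tfrac34a^2=1-\gamma-3m^2,\qquad \psi(m):=2(1-\gamma+\chi)m-5m^3=q.$$

If $q>0$, then $\psi(0)<q<\psi(m_*)$, and concavity gives exactly one root $m_p$, with $\psi'(m_p)>0$. If $q=0$, the same conclusion holds with $m_p=0$. At $(m_p,a_p)$ we have $\partial_a^2\mathcal E=\frac34a_p^2\ge\beta$, and the Schur complement of this entry in the Hessian is $\psi'(m_p)$. This proves (B1).

Since $\mathcal E$ is coercive, every trajectory of (5.1) converges to one of the two critical points. A trajectory with $a>0$ cannot converge to $(m_*,0)$, because $a'>0$ near that point. This proves (B3).

Next,

$$\langle F''(m_p+a_p\cos\theta)\rangle-\chi^2=\tfrac34a_p^2-(\tau P-\chi)^2\ge\beta-(\tau P-\chi)^2.$$

The last expression tends to $1-3m_*^2-\chi^2>0$ as $\tau\searrow0$. Together with (5.2) and $F''\ge-1$, this proves (B2) for small $\tau$. Finally, (B4) holds for small $\tau$ because $g\to\infty$. None of these smallness conditions involves $\Omega$.

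(b) Here $\beta=1-3\mathfrak m^2$ and $\mathcal E'(a)=\frac a2(\frac34a^2-\beta)$, which gives (B1) and (B3). The mean of $F''$ equals $\beta>0$. So (B2) follows from (5.2), or from the absence of resonant modes. Condition (B4) is equivalent to $\tau\beta<8$.

(c) For $0\le a<1-|\mathfrak m|$, integration by parts gives $\mathcal E'(a)=a\,I(a)$, where

$$I(a)=\langle F_{\log}''(\mathfrak m+a\cos\theta)\sin^2\theta\rangle=\sum_\pm\frac1{1\pm\mathfrak m+\sqrt{(1\pm\mathfrak m)^2-a^2}}-k_1.$$

We have $I'(a)>0$ for $a>0$, and the bounds on $k_1$ say that $I$ changes sign in this interval. Its zero $a_p$ satisfies (B1) and (B3). At $a_p$ we find $\langle F''\rangle=\mathcal E''(a_p)+I(a_p)>0$. Since $F_{\log}''\ge2-2k_1$, the condition on $\tau$ implies (B2), by (5.2), and also (B4).

Now modify $F_{\log}$ outside a compact subinterval of $(-1,1)$ that contains $[\mathfrak m-a_p,\mathfrak m+a_p]$ in its interior, so that (A2) holds. If $\varrho,\eta,\eta_0,\alpha_0$ are small, the solutions in the two preceding proofs stay as close as we like to the set $\{a\le a_p\}\subset\mathcal X_0$. Since $W\subset L^\infty(\Omega)$, they never reach the modified region. They therefore solve the logarithmic system. ∎

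**Remark 5.4.** The loss of uniform convergence occurs even for $\alpha$-independent data, as considered in [5, 7, 8]. Under the assumptions of Theorem 5.2, take $\varphi^0=m_*$, $\sigma^0=\mathfrak m-m_*$, $\mu^1=0$, and any $\mu^0\in V$ whose mean differs from $\mu_*$. The unrelaxed solution is then stationary.

On the other hand, $Y=\varepsilon(0,\mu^0-\mu_*,0)$ satisfies (5.6) for small $\alpha$. By (5.8), the relaxed solution reaches a distance of order one from the steady state at the time

$$t_1=\frac{\tau(1+\tau P)}\beta\ln\frac1\alpha+O(1),$$

and it then converges to $\Gamma_\alpha$. On $\Gamma_\alpha$, the mean of $\varphi+\sigma$ oscillates with amplitude $(1+\tau P)a_p+O(\varepsilon)$, whereas it is conserved for $\alpha=0$. So these stable orbits stay a positive distance away from every state of the unrelaxed model with mass $\mathfrak m$, in the Hausdorff sense, already in the variables $(\varphi,\sigma)$.

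**Remark 5.5.** The threshold $\alpha_0$ may depend on $\Omega$. Theorem 5.2 concerns nearly mixed initial states and does not exclude stable separated states. The global Theorems 2.2 and 3.2 use (A2), and we have not proved them for singular potentials. The borderline case $\nu=0$ and values of $k_1$ above the range in Corollary 5.3(c) are also left open.

## References

[1] M. Benaïm, Dynamics of stochastic approximation algorithms, *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. 1709, Springer, 1999, 1–68.

[2] N. N. Bogoliubov, Y. A. Mitropolsky, *Asymptotic Methods in the Theory of Non-Linear Oscillations*, Gordon and Breach, 1961.

[3] C. Cavaterra, E. Rocca, H. Wu, Long-time dynamics and optimal control of a diffuse interface model for tumor growth, *Appl. Math. Optim.* 83 (2021), 739–787.

[4] P. Colli, G. Gilardi, D. Hilhorst, On a Cahn–Hilliard type phase field system related to tumor growth, *Discrete Contin. Dyn. Syst.* 35 (2015), 2423–2442.

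[5] P. Colli, E. Rocca, J. Sprekels, On the hyperbolic relaxation of the chemical potential in a phase field tumor growth model, arXiv:2511.21489.

[6] P. Colli, E. Rocca, J. Sprekels, Optimal control of a tumor growth model with hyperbolic relaxation of the chemical potential, arXiv:2603.14960.

[7] P. Colli, E. Rocca, J. Sprekels, Asymptotic analysis of an optimal control problem for a phase field tumor growth model with hyperbolic relaxation of the chemical potential, arXiv:2610.04380.

[8] P. Colli, J. Sprekels, Hyperbolic relaxation of the chemical potential in the viscous Cahn–Hilliard equation, arXiv:2408.16332.

[9] P. Colli, J. Sprekels, On the optimal control of viscous Cahn–Hilliard systems with hyperbolic relaxation of the chemical potential, arXiv:2503.15444.

[10] K.-J. Engel, R. Nagel, *One-Parameter Semigroups for Linear Evolution Equations*, Springer, 2000.

[11] S. Frigeri, M. Grasselli, E. Rocca, On a diffuse interface model of tumour growth, *European J. Appl. Math.* 26 (2015), 215–243.

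[12] S. Gatti, M. Grasselli, A. Miranville, V. Pata, Hyperbolic relaxation of the viscous Cahn–Hilliard equation in 3-D, *Math. Models Methods Appl. Sci.* 15 (2005), 165–198.

[13] C. P. Grant, Spinodal decomposition for the Cahn–Hilliard equation, *Comm. Partial Differential Equations* 18 (1993), 453–490.

[14] A. Hawkins-Daarud, K. G. van der Zee, J. T. Oden, Numerical simulation of a thermodynamically consistent four-species tumor growth model, *Int. J. Numer. Methods Biomed. Eng.* 28 (2012), 3–24.

[15] A. Kostianko, E. Titi, S. Zelik, Large dispersion, averaging and attractors: three 1D paradigms, arXiv:1601.00317.

[16] S. Maier-Paape, T. Wanner, Spinodal decomposition for the Cahn–Hilliard equation in higher dimensions: nonlinear dynamics, *Arch. Ration. Mech. Anal.* 151 (2000), 187–219.

[17] S. Schochet, Fast singular limits of hyperbolic PDEs, *J. Differential Equations* 114 (1994), 476–512.
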